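\documentclass[a4paper,11pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Top-Truncated Voting Protects Every Pairwise Weak-Condorcet Consistent Rule in Single-Peaked Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
With complete single-peaked ballots, all weak-Condorcet consistent rules are easy to manipulate and to bribe. Menon and Larson showed that top-truncated ballots restore hardness for some particular rules. We show that they do so for a whole axiomatic class. For \emph{every} weak-Condorcet consistent rule that always elects someone and depends only on the majority margins, weighted manipulation and weighted bribery become NP-hard, already with seven candidates. Without the assumption on margins, unweighted control by adding voters is still not in P unless NP${}={}$RP. We also refute, in its original setting of complete ballots, the conjecture of Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe that single-peakedness never makes a natural rule harder to manipulate: for the cup rule with lexicographic tie-breaking, manipulation by one unweighted voter moves from P to NP-complete. All results are in the non-unique winner model.
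\end{abstract}

\section{Introduction}

Groups of people or software agents that decide by voting are exposed to insincere votes, to bribes, and to interference with who takes part. Since the work of Bartholdi, Tovey, and Trick \cite{btt89,btt92}, one proposed defense has been to use rules for which such attacks are hard to compute. This defense fares badly when preferences are single-peaked \cite{walsh,fhhr}. A particularly broad negative result is due to Brandt et al.\ \cite{brandt}. A single-peaked electorate always has a weak-Condorcet winner, so all weak-Condorcet consistent rules agree on it, and one polynomial-time algorithm solves weighted bribery for all of them.

Menon and Larson \cite{menon} proposed a remedy: let voters rank only their top candidates. They proved that this restores NP-hardness for three-candidate weighted elections under several scoring rules, Copeland$^\alpha$ with $\alpha<1$, eliminate(veto), and Baldwin's rule. They also asked whether weighted bribery stays easy for all weak-Condorcet consistent rules, and used Baldwin's rule to answer no. Since truncated profiles need not have a weak-Condorcet winner, the common algorithm for the class is lost, and it may seem that the rules must now be studied one at a time.

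We show that they can still be treated together, with the opposite conclusion. The difficulty is that the axiom says nothing about profiles without a weak-Condorcet winner, while making a given candidate a weak-Condorcet winner is easy for manipulators. A reduction must therefore pass through profiles on which we do not know what the rule does. We construct one target without a weak-Condorcet winner and, for \emph{each} candidate $x$, an instance with two properties. If a given NP-complete problem has a solution, the attacker can reach the target. If it has none, every attack leaves a weak-Condorcet winner who rules out $x$. The rule has to elect someone at the target, so one of these instances is hard.

Our results are as follows. Throughout, rules are anonymous and always elect at least one candidate, and the attacker wants its candidate to be \emph{a} winner.

\begin{enumerate}
\item With top-truncated single-peaked votes, weighted manipulation and weighted bribery are NP-hard with seven candidates for every rule that depends only on the majority margins and either is weak-Condorcet consistent or chooses from the Schwartz set (Theorems~\ref{thm:manip} and~\ref{thm:bribery}). The reductions are many-one if winners can be computed in polynomial time, and disjunctive otherwise. For Condorcet consistent rules that depend only on the signs of the margins, three candidates suffice (Theorems~\ref{thm:manip3} and~\ref{thm:bribery3}).

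\item For control by adding voters we need neither weights nor dependence on margins. With unboundedly many candidates, no rule satisfying either of the two axioms has a polynomial-time algorithm on such votes unless NP${}={}$RP (Theorem~\ref{thm:control}).

\item Single-peakedness can create protection that a rule otherwise lacks. Manipulation by one unweighted voter is NP-complete for the cup rule with lexicographic tie-breaking and \emph{complete} single-peaked votes (Theorem~\ref{thm:cup}), and for Schulze's rule with top-truncated ones (Theorem~\ref{thm:schulze}). With unrestricted votes, both rules are easy to manipulate even for weighted coalitions.
\end{enumerate}

\subsubsection{Related Work}
The domain we study goes back to Cantala's single-peaked preferences with outside options \cite{cantala}. Manipulation on it was studied for particular rules by Fitzsimmons and Hemaspaandra \cite{fh15} and by Menon and Larson \cite{menon}. It is known to admit majority cycles \cite{cantala,menon,fl}. We show that it admits all majority margins, an analogue of McGarvey's theorem \cite{mcgarvey}.

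The closest rule-independent hardness result we know is that of Faliszewski, Hemaspaandra, and Hemaspaandra \cite{fhh15}, who proved that \emph{weighted} voter control with unrestricted ballots is NP-hard for all weak-Condorcet consistent rules. In control the attacker only selects among given ballots. A manipulator or briber writes new ones, and our main construction has to cope with this freedom. To pass from manipulation to bribery we make the former manipulators the heaviest voters, as in \cite{fhh09,menon}.

Faliszewski et al.\ \cite{fhhr} conjectured that restricting to single-peaked votes does not raise the complexity of manipulation for any existing, natural rule. Menon and Larson gave a counterexample with truncated votes, noting that the conjecture concerned complete ones. Fitzsimmons and Hemaspaandra \cite{fh16} then showed that this counterexample disappears in the standard models of single-peakedness with ties. Theorem~\ref{thm:cup} uses only complete votes. Its gates rest on the known idea that a voting tree can compute on a three-cycle \cite{iil}.

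\section{Preliminaries}

\subsection{Elections, Voting Rules, and Preferences}

\subsubsection{Elections}
An election has a set $C$ of $m$ candidates and a collection of voters with positive integer weights, written in binary. In an unweighted election all weights are $1$. A \emph{top-truncated vote} is a non-empty list $(c_1,\dots,c_k)$ of distinct candidates, best first. The unlisted candidates are tied below the listed ones. The vote is \emph{complete} if $k=m$. We write $a\succ b$ for strict preference.

The \emph{margin} $M(a,b)$ is the weight of the voters with $a\succ b$ minus the weight of those with $b\succ a$. If $M(a,b)>0$, then $a$ \emph{defeats} $b$, written $a\to b$. A \emph{beatpath} is a non-empty path of defeats. A \emph{weak-Condorcet winner} is an undefeated candidate, and a \emph{Condorcet winner} is one who defeats all others.

\subsubsection{Voting Rules}
A rule $f$ maps each election to a \emph{non-empty} set of winners and ignores the names of the voters. We do not assume neutrality or monotonicity. The rule is
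\begin{enumerate}
\item \emph{pairwise} if the winners depend only on $C$ and $M$, in which case we write $f(M)$, and \emph{majoritarian} if they depend only on $C$ and the signs of the margins;
\item \emph{Condorcet consistent} if a Condorcet winner is always the only winner;
\item \emph{weak-Condorcet consistent} if the winners are exactly the weak-Condorcet winners whenever there are any.
\end{enumerate}
Our main proofs use only the following consequence of the last property.

\begin{definition}
A rule is \emph{exclusive} if a candidate $x$ never wins when there is a beatpath from a weak-Condorcet winner to $x$.
\end{definition}

Such an $x$ has a defeat, so weak-Condorcet consistent rules are exclusive. Examples are Llull (Copeland$^1$) and maximin defined by margins. Such an $x$ also lies outside the Schwartz set, which is the union of the source components of the defeat graph. So every rule that chooses from the Schwartz set is exclusive too.

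Two specific rules appear in Section~\ref{sec:create}. In \emph{Schulze's rule} \cite{schulze}, the strength of a path is its smallest margin, and $S(a,b)$ is the largest strength of a path from $a$ to $b$. Candidate $a$ wins if $S(a,b)\ge S(b,a)$ for all $b\neq a$. This rule is pairwise and exclusive. In the \emph{cup rule} \cite{csl}, the candidates occupy the leaves of a given balanced binary tree, and each inner node is a majority match between the winners of its two subtrees. A tied match goes to the candidate who comes first in a given priority order, such as the lexicographic order of the names.

\subsubsection{Single-Peaked Preferences}
Fix an axis, that is, a linear order $<$ on $C$. A vote is \emph{single-peaked} if every prefix of its list is an interval of the axis. For complete votes this is Black's notion \cite{black}, and for top-truncated votes it is the notion of \cite{menon}. As in \cite{walsh,fhhr,menon}, the axis is part of the input, and all votes must respect it, including those written by an attacker.

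\begin{lemma}\label{lem:four}
Let $a\le b<c\le d$ on the axis. No single-peaked top-truncated vote has both $a\succ c$ and $d\succ b$. If all votes are complete and single-peaked, then $M(a,c)\le M(b,d)$.
\end{lemma}

\begin{proof}
Suppose $a\succ c$ and $d\succ b$, so that $a$ and $d$ are listed. The prefix ending at $a$ is an interval avoiding $c$, so it avoids $d$. The prefix ending at $d$ is an interval avoiding $b$, so it avoids $a$. But one of these prefixes contains the other, a contradiction. Hence in a complete vote $a\succ c$ implies $b\succ d$, which gives the inequality. \qed
\end{proof}

\subsection{Manipulative Actions}
Each of the following problems asks whether a given candidate can be made a winner. In \emph{constructive coalitional weighted manipulation} (CWCM) \cite{csl}, we are given the weighted votes of the non-manipulators and the weights of the manipulators, and we choose the manipulators' votes. In \emph{weighted-bribery} \cite{fhh09}, we are given weighted votes and a limit, and we may rewrite at most that many votes. In \emph{control by adding voters} (CCAV) \cite{btt92}, we are given unweighted registered and unregistered votes and a limit, and we may register at most that many further votes.

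\subsection{Computational Complexity}
We reduce from 3-SAT, from Exact Cover by 3-Sets (X3C) \cite{gj}, and from the following form of Partition, which is essentially the Partition$'$ of \cite{fhh09,menon}.

\begin{definition}[Partition]
Given integers $k_1,\dots,k_n$ with sum $2K$ and with $k_i\ge\max\{2,K/n\}$ for all $i$, decide whether some of them sum to $K$.
\end{definition}

The lower bound on the $k_i$ is harmless: take the NP-complete variant in which both halves must contain $n/2$ numbers \cite{gj}, and add the total to every number.

A rule in our theorems need not be efficiently computable. For this reason NP-hardness refers to \emph{disjunctive} reductions. These produce a list of instances in polynomial time, at least one of which is positive exactly when the input is. Claims of NP-completeness refer to many-one reductions.

\section{Which Margins Can Truncated Single-Peaked Votes Produce?}

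Complete single-peaked votes give an acyclic defeat graph. Truncation removes every restriction on the margins.

\begin{lemma}\label{lem:margins}
For every axis and every antisymmetric integer matrix $D$, one can compute in polynomial time a weighted profile of single-peaked top-truncated votes with margin matrix $D$. It has at most $m^2$ distinct votes and total weight at most $2m^3\max|D(a,b)|$.
\end{lemma}

\begin{proof}
Let the axis be $1<\dots<m$. Let $E_{ij}$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. For an interval $I$, let $T_I$ be the sum of $E_{ij}$ over all $i<j$ in $I$. Let $G_i$ be the margin matrix of the vote $(i)$, and note that $\sum_i G_i=0$.

The vote listing $I$ from left to right has matrix $\sum_{i\in I}G_i+T_I$. The vote listing it from right to left has matrix $\sum_{i\in I}G_i-T_I$. Adding the votes $(i)$ for all $i\notin I$, we obtain either of $\pm T_I$ from at most $m$ votes. For $i<j$,
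\[
E_{ij}=T_{[i,j]}-T_{[i+1,j]}-T_{[i,j-1]}+T_{[i+1,j-1]},
\]
where $T_I=0$ if $|I|\le1$. So either of $\pm E_{ij}$ is obtained from at most $4m$ votes. For each $i<j$, take the votes for the appropriate sign with weight $|D(i,j)|$, and merge equal votes. \qed
\end{proof}

If the entries of $D$ are polynomially bounded, the profile can be written out with unit weights. Since the margins of a subelection form a submatrix, this already restores every protection that does not involve changing the votes.

\begin{corollary}
For every pairwise rule, winner determination and control by adding or deleting candidates with unrestricted votes reduce in polynomial time to the same problems with single-peaked top-truncated votes.
\end{corollary}

Manipulation and bribery do not transfer in this way, because the attacker's own votes are restricted as well.

\section{Manipulation}

\subsection{Pairwise Rules}

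\begin{theorem}\label{thm:manip}
Let $f$ be a pairwise rule. In single-peaked electorates,
\begin{enumerate}
\item CWCM with \textbf{complete votes} is in P if $f$ is weak-Condorcet consistent.
\item CWCM with \textbf{top-truncated votes} is NP-hard with seven candidates if $f$ is weak-Condorcet consistent or, more generally, exclusive. It is NP-complete if, in addition, winners can be computed in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
With complete votes a weak-Condorcet winner always exists. The preferred candidate therefore wins exactly when it is undefeated, and ranking it first is optimal.

For the second part, let $k_1,\dots,k_n$ be an instance of Partition with sum $2K$.

\medskip\noindent\textbf{The target.}
The candidates are $z$ and three pairs $(r_i,s_i)$, $i=1,2,3$. The antisymmetric matrix $M^*$ consists of three cycles through $z$:
\[
M^*(z,r_i)=1,\qquad M^*(r_i,s_i)=1,\qquad M^*(s_i,z)=4K+1 .
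\]
All other pairs are tied.

\medskip\noindent\textbf{The instances.}
For each candidate $x$ we build an instance $I_x$ with preferred candidate $x$. Rename the three pairs $(r_i,s_i)$ as $(b,c)$, $(b',c')$, and $(h,g)$, in such a way that $x\in\{z,b',c'\}$. The axis is
\[
h<b<c'<b'<c<z<g .
\]
The following two votes are single-peaked:
\[
A=(c',b',b,c,z,h,g),\qquad B=(c',b',c,z,b,h,g).
\]
Let $M_A$ and $M_B$ be their margin matrices. By Lemma~\ref{lem:margins}, choose non-manipulators with margin matrix
\[
D=M^*-K(M_A+M_B).
\]
The manipulators have weights $k_1,\dots,k_n$.

Suppose a partition exists. If one half votes $A$ and the other votes $B$, the final matrix is $M^*$. This holds in all seven instances, although their axes differ. Hence $I_x$ is positive for every $x\in f(M^*)$, and there is at least one such $x$.

Now suppose no partition exists. Fix $x$ and any single-peaked top-truncated votes of the manipulators, and let $M$ be the final matrix. We show that $x$ loses. The manipulators contribute at most $2K$ to any margin, which gives the following fact.

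\begin{quote}
$(*)$ Let $u$ precede $v$ in both $A$ and $B$. If every manipulator has $u\succ v$, then $M(u,v)=M^*(u,v)$. Otherwise $M(u,v)\le M^*(u,v)-1$.
\end{quote}

Applying $(*)$ to $(b',z)$ and $(c',b')$ gives $z\to b'\to c'$. Every entry of $M-M^*$ has absolute value at most $4K$, so also $c\to z$ and $g\to z$. Since $f$ is exclusive and $x\in\{z,b',c'\}$, it suffices to find an undefeated candidate with a beatpath to $z$.

\medskip\noindent\textbf{Case 1: some manipulator does not have $h\succ g$.}
Every other candidate precedes $g$ in $A$ and $B$. The only positive margin over $g$ in $M^*$ is $M^*(h,g)=1$. By $(*)$, $g$ is undefeated, and we have $g\to z$.

\medskip\noindent\textbf{Case 2: all manipulators have $h\succ g$, but one does not have $z\succ h$.}
By $(*)$, $M(h,g)=1$. The remaining five candidates precede $h$ in $A$ and $B$, and the only positive margin over $h$ in $M^*$ is $M^*(z,h)=1$. By $(*)$, $h$ is undefeated, and we have $h\to g\to z$.

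\medskip\noindent\textbf{Case 3: all manipulators have $z\succ h\succ g$.}
In each of their votes, the prefix ending at $h$ is an interval containing $z$ but not $g$. So each vote lists $b,c',b',c,z$ in some order, above both $h$ and $g$. By $(*)$, all margins involving $h$ or $g$ are as in $M^*$. In particular, neither $h$ nor $g$ defeats $b$ or $c$. By $(*)$ again, neither $b'$ nor $c'$ defeats $b$ or $c$.

Let $\beta$ be the weight of the manipulators with $b\succ c$. All others have $c\succ b$. Since $c$ lies between $b$ and $z$, a vote with $b\succ c$ also has $b\succ z$. The votes $A$ and $B$ cancel on the pairs $\{b,c\}$ and $\{b,z\}$. Therefore
\[
M(b,c)=1+2(\beta-K),\qquad M(z,b)\le 1-2(\beta-K).
\]
As there is no partition, $\beta\ne K$. If $\beta<K$, then $c$ defeats both $b$ and $z$, so it is undefeated and $c\to z$. If $\beta>K$, then $b$ defeats both $c$ and $z$, so it is undefeated and $b\to z$.

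\medskip
Thus a partition exists if and only if one of the seven instances is positive. If winners can be computed in polynomial time, then the problem is in NP, and the reduction can compute some $x\in f(M^*)$ and output $I_x$ alone. \qed
\end{proof}

The requirement that someone is elected cannot be dropped. For the system that elects the weak-Condorcet winners and otherwise nobody, it is optimal to list only the preferred candidate.

\subsection{Majoritarian Rules}

For majoritarian rules, ordinary Condorcet consistency and three candidates are enough.

\begin{theorem}\label{thm:manip3}
For every majoritarian Condorcet consistent rule, in single-peaked electorates, CWCM with top-truncated votes is NP-complete with three candidates.
\end{theorem}

\begin{proof}
On three fixed candidates the rule is a finite table, so the problem is in NP. Fix a three-cycle, let $p$ be one of its winners, and write the cycle as $p\to b\to a\to p$. Take the axis $p<a<b$. Given an instance of Partition, let the manipulators have weights $2k_i$, and use Lemma~\ref{lem:margins} to give the non-manipulators the margins
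\[
D(a,p)=4K+1,\qquad D(b,a)=1-2K,\qquad D(p,b)=1 .
\]
All final margins are odd, and $a\to p$ always holds. So either the fixed cycle arises or someone other than $p$ is a Condorcet winner. Hence $p$ wins exactly when $b\to a$ and $p\to b$.

Given a partition, let one half vote $(b)$ and the other $(p)$. Then $M(b,a)=M(p,b)=1$. Conversely, suppose $p$ wins, and let $2\beta$ be the weight of the manipulators who rank $b$ first. Only these have $b\succ a$, and all of them have $b\succ p$. So
\[
0<M(b,a)\le 1-2K+2\beta,\qquad 0<M(p,b)\le 1+4K-4\beta ,
\]
which gives $\beta=K$. \qed
\end{proof}

The theorem includes Llull. A remark made without proof in the arXiv version of \cite{menon} places this case in P, which cannot hold unless P${}={}$NP. The point is that ranking $p$ first need not be optimal on this domain.

\section{Bribery}

We now turn to the question of Menon and Larson about weighted bribery. Among pairwise weak-Condorcet consistent rules, it is never easy with truncated votes unless P${}={}$NP.

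We use the following observation. Suppose $m$ is constant and the entries of $D$ are $O(K)$. Then the profile of Lemma~\ref{lem:margins} has total weight $O(K)$. Since $\min_i k_i-1\ge K/(2n)$, it can be split into $O(n)$ voters, each strictly lighter than every $k_i$. We call these voters \emph{fillers}. If we add $n$ \emph{principal} voters of weights $k_1,\dots,k_n$, then every set of at most $n$ voters other than the set of all principals has weight at most $2K-1$.

\begin{theorem}\label{thm:bribery}
Let $f$ be a pairwise rule. In single-peaked electorates,
\begin{enumerate}
\item weighted-bribery with \textbf{complete votes} is in P if $f$ is weak-Condorcet consistent (Brandt et al.\ \cite{brandt}).
\item weighted-bribery with \textbf{top-truncated votes} is NP-hard with seven candidates if $f$ is weak-Condorcet consistent or, more generally, exclusive. It is NP-complete if, in addition, winners can be computed in polynomial time.
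\end{enumerate}
\end{theorem}

\begin{proof}
We prove the second part. Take the instance $I_x$ from Theorem~\ref{thm:manip} and realize $D$ by fillers. Turn the manipulators into principals who initially vote $(g)$, and set the bribe limit to $n$. If a partition exists, bribing the principals produces $M^*$, so the instance is positive for every $x\in f(M^*)$.

Suppose no partition exists. If only principals are bribed, the result is one of the manipulations of $I_x$, and $x$ loses. Otherwise the bribed weight is at most $2K-1$. Before the bribery, the margin of any $u\ne g$ over $g$ is
\[
D(u,g)-2K=M^*(u,g)-4K\le 1-4K .
\]
The bribery raises it by at most $2(2K-1)$, so it stays negative. Thus $g$ is a Condorcet winner, and $x$ loses again. The rest is as in Theorem~\ref{thm:manip}. \qed
\end{proof}

\begin{theorem}\label{thm:bribery3}
For every majoritarian Condorcet consistent rule, in single-peaked electorates, weighted-bribery with top-truncated votes is NP-complete with three candidates.
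\end{theorem}

\begin{proof}
Membership in NP is clear. Take $p$, $a$, $b$ and the axis from Theorem~\ref{thm:manip3}. Let the principals vote $(a,b,p)$. Let the fillers have margins $2K$, $-K$, and $0$ on $(a,p)$, $(b,a)$, and $(p,b)$, respectively. Multiply all these weights by $U=4n+2$. Then add unit-weight voters who together have margin $2n+1$ on each of the three ordered pairs. The bribe limit is $n$.

After any bribery, each of the three margins has the form $UY+\varepsilon$. Here the integer $Y$ is the unscaled contribution of the principals and fillers, and $1\le\varepsilon\le 4n+1$. So no margin is zero, and a margin is positive exactly when its $Y$ is non-negative. Initially $Y(a,p)=4K$, and bribery lowers it by at most $4K$, so $a\to p$. As before, $p$ wins exactly when $Y(b,a)\ge0$ and $Y(p,b)\ge0$.

Given a partition, bribe one half of the principals to $(b)$ and the other to $(p)$. Both values become $0$.

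Conversely, suppose $p$ wins. The quantity $2Y(b,a)+Y(p,b)$ starts at $-8K$. Per unit of weight, a single-peaked vote contributes between $-3$ and $1$ to it, because $b\succ a$ implies $b\succ p$. So unscaled weight at least $2K$ was bribed, which means that exactly the principals were bribed. Let $\beta$ be the unscaled weight of those who now rank $b$ first. Then $0\le Y(b,a)\le\beta-K$ and $0\le Y(p,b)\le 2K-2\beta$, so $\beta=K$. \qed
\end{proof}

\section{Control}

For control we can dispense with weights and with the assumption that the rule is pairwise. There is a new obstacle. A rule that inspects the individual votes can see which solution was used to reach the target, and may choose its winner accordingly. We handle this by relabeling the input at random, so that the distribution of the target profile does not depend on the input.

\begin{theorem}\label{thm:control}
Let $f$ be any rule. In unweighted single-peaked electorates,
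\begin{enumerate}
\item CCAV with \textbf{complete votes} is in P if $f$ is weak-Condorcet consistent.
\item CCAV with \textbf{top-truncated votes} is not in P, unless NP${}={}$RP, if $f$ is weak-Condorcet consistent or, more generally, exclusive. It is NP-hard if, in addition, $f$ is pairwise.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is a median voter argument, as in \cite{brandt}. A candidate wins exactly when at most half of the peaks lie to its left and at most half to its right. So we try all possible numbers of added voters with peaks to its left, on it, and to its right.

For the second part, let $\mathcal S$ be an X3C instance, that is, a family of triples in a set of size $3k$.

\medskip\noindent\textbf{The target.}
Put $J_1=\{1,\dots,3k\}$ and $J_2=\{3k+1,\dots,6k\}$. For $\sigma\in\{1,2\}$, the \emph{contenders of type $\sigma$} are $g_\sigma$ and the candidates $e_j$ with $j\in J_\sigma$. Each contender has its own \emph{spoiler}, namely $y_\sigma$ for $g_\sigma$ and $d_j$ for $e_j$. There are $m=12k+4$ candidates, on the axis
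\[
g_1<y_2<e_{6k}<\dots<e_1<d_1<\dots<d_{6k}<y_1<g_2 .
\]
In the matrix $M^*$, each contender loses to its own spoiler by $1$ and defeats every other spoiler by $2k+1$. All other pairs are tied.

For a triple $S\subseteq J_\sigma$, the vote $v_S$ \emph{of type $\sigma$} first lists the pairs $\{e_j,d_j\}$ for $j=1,\dots,6k$, putting $d_j$ before $e_j$ exactly when $j\in S$. It ends with $(y_1,g_2,y_2,g_1)$ if $\sigma=1$, and with $(y_2,g_1,y_1,g_2)$ if $\sigma=2$. These votes are single-peaked.

For a partition $\pi$ of $J_\sigma$ into triples, let $V(\pi)$ consist of the $k$ votes $v_S$ with $S\in\pi$. For each $j\in J_\sigma$, exactly one of them has $d_j\succ e_j$, and all votes of type $\sigma$ agree on all other pairs. So the margin matrix $Q_\sigma$ of $V(\pi)$ does not depend on $\pi$. Let $V_0$ be the unweighted profile with matrix $M^*-Q_1-Q_2$ given by Lemma~\ref{lem:margins}. For partitions $\pi_1$ of $J_1$ and $\pi_2$ of $J_2$ into triples, the profile
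\[
F(\pi_1,\pi_2)=V_0+V(\pi_1)+V(\pi_2)
\]
has matrix $M^*$.

\medskip\noindent\textbf{The instances.}
For each candidate $x$, fix $\sigma$ such that $x$ is not a contender of type $\sigma$. Choose a bijection $\rho$ from the ground set of $\mathcal S$ to $J_\sigma$, and a partition $\pi$ of $J_{3-\sigma}$ into triples. The instance $I(x,\rho,\pi)$ has registered votes $V_0+V(\pi)$, unregistered votes $v_{\rho(S)}$ for $S\in\mathcal S$, limit $k$, and preferred candidate $x$.

Suppose $\mathcal S$ has no exact cover. Add any $t\le k$ votes, and let $M$ be the resulting matrix. Its entries differ from those of $M^*$ by at most $2k$, so every contender still defeats all spoilers but its own. If all votes of type $\sigma$ have $u\succ v$, then
\begin{equation}\label{eq:control}
M(u,v)=M^*(u,v)-(k-t).
\end{equation}
These votes rank every contender of type $3-\sigma$ above its spoiler, so each such contender is still defeated by its spoiler.

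We claim that some contender $w$ of type $\sigma$ is undefeated. If $t<k$, then \eqref{eq:control} shows this for $g_\sigma$, who is last in every vote of type $\sigma$. If $t=k$, then all contenders are tied with each other by \eqref{eq:control}. Some $j\in J_\sigma$ is uncovered, so $M(d_j,e_j)=-1$ and $e_j$ is undefeated.

The candidate $w$ defeats all spoilers but its own. Through them it reaches all contenders of type $3-\sigma$, and through any of those it reaches its own spoiler. So there is a beatpath from $w$ to $x$, and $x$ loses. Hence every instance $I(x,\rho,\pi)$ is negative.

Now suppose $\mathcal S$ has an exact cover $\mathcal C$. Choose $x$ uniformly at random, and then $\rho$ and $\pi$ uniformly and independently. For each fixed $x$, the partition $\rho(\mathcal C)$ of $J_\sigma$ is uniform. So adding its votes yields $F(\pi_1,\pi_2)$ with $\pi_1$ and $\pi_2$ independent and uniform. This distribution is the same for every $x$. The instance is therefore positive with probability at least
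\[
\frac1m\sum_{x}\Pr\bigl[x\in f(F(\pi_1,\pi_2))\bigr]
=\frac1m\,\mathbb E\bigl|f(F(\pi_1,\pi_2))\bigr|\ \ge\ \frac1m .
\]
If CCAV is in P, then $O(m)$ independent trials put X3C in RP.

If $f$ is pairwise, then $f(F(\pi_1,\pi_2))=f(M^*)$ for all $\pi_1,\pi_2$. Trying every $x$, with arbitrary $\rho$ and $\pi$, is then a deterministic disjunctive reduction. \qed
\end{proof}

\section{Can Single-Peakedness Itself Make Manipulation Hard?}\label{sec:create}

Theorem~\ref{thm:manip} applies to Schulze's rule, which is easy to manipulate with unrestricted votes. So the restriction can be the source of the hardness. We now show that this happens even for one unweighted manipulator and, for the cup rule, even without truncation.

Both reductions start from a 3-CNF formula $\varphi$ and use the same layout. The axis has a left half and a right half. Each occurrence $o$ of a literal has a candidate $\ell_o$ in the left half and a candidate $r_o$ in the right half. In each half, the candidates of one variable form a block, and the blocks follow each other outward from the center in the order of the variables. Inside each block, the negative occurrences lie to the left of the positive ones. Thus, for a negative occurrence $o'$ and a positive occurrence $o$ of the same variable,
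\begin{equation}\label{eq:layout}
\ell_{o'}<\ell_o<r_{o'}<r_o .
\end{equation}
A truth assignment determines an \emph{assignment order} on these candidates. It treats the variables in order and lists each block outward. For a true variable the right block comes first, and for a false variable the left block comes first.

\subsection{Complete Votes: The Cup Rule}

With unrestricted votes, CWCM for the cup rule is in P \cite{csl}, and the argument works with any priority order. A candidate can win a subtree exactly when it can win its own half and, with the support of all manipulators, can win a match against some possible winner of the other half. This is because rankings of the two halves can be concatenated. Single-peaked rankings cannot be combined in this way.

\begin{theorem}\label{thm:cup}
For the cup rule with priority tie-breaking, in single-peaked electorates with \textbf{complete votes}, manipulation by one unweighted voter is NP-complete. Moreover, for every odd $n\ge3$, it is NP-hard to distinguish between the following for elections with $n$ unweighted non-manipulators:
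\begin{enumerate}
\item one manipulator can make $p$ win;
\item no coalition of fewer than $n$ manipulators can make $p$ win.
\end{enumerate}
\end{theorem}

This gap is almost the largest possible, since $n+1$ manipulators can make any candidate a Condorcet winner.

\begin{proof}
Membership in NP is clear. Besides $p$ and the candidates of the layout, we use three sets $Z$, $G$, $\Lambda$ and some dummies. From the center outward, the left half consists of $\Lambda$, the $\ell_o$, and $p$. The right half consists of $Z$, $G$, the $r_o$, and the dummies. From highest to lowest, the priority order is
\[
p,\quad G,\quad \Lambda,\quad \text{the }r_o,\quad \text{the }\ell_o,\quad Z,\quad \text{the dummies}.
\]

Write $[T,T']$ for the tree whose last match is between the winners of $T$ and $T'$. Define
\begin{align*}
\mathrm{In}(o)&=[[\ell_o,r_o],z],\\
\mathrm{Not}(T)&=[[[T,g],\lambda],z],\\
\mathrm{And}(T,T')&=[T,T'],
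\end{align*}
where each use of $z$, $g$, or $\lambda$ is a new member of $Z$, $G$, or $\Lambda$. Represent a positive occurrence $o$ by $\mathrm{In}(o)$ and a negative one by $\mathrm{Not}(\mathrm{In}(o))$. Build the clauses by De Morgan's law and join them by a balanced conjunction. This gives a tree $T_\varphi$ of logarithmic depth. The whole tree is
\[
\bigl[\,[[p,z_0],[\lambda_0,g_0]],\ T_\varphi\,\bigr],
\]
where $z_0$ and $\lambda_0$ are new innermost members of $Z$ and $\Lambda$, and $g_0$ is a new outermost member of $G$. To balance it, replace each shallow leaf by a full subtree holding that candidate and dummies. The size stays polynomial.

Of the non-manipulators, $(n+1)/2$ list the left half outward and then the right half outward. The other $(n-1)/2$ list the right half outward and then the left half outward. Add fewer than $n$ complete single-peaked votes. Then a match between two candidates of the same half is always won by the one nearer the center. Consider the conditions
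\[
\text{(I)}\ \ M(p,z_0)\ge0,\qquad\qquad \text{(II)}\ \ M(\lambda_0,g_0)\le0 .
\]
By Lemma~\ref{lem:four}, (I) implies $M(u,v)\ge0$ for all left candidates $u$ and right candidates $v$. Then every left candidate wins against every member of $Z$, and $p$ wins against every right candidate. Also, the dummies lose to all other candidates and can be ignored. Likewise, (II) implies $M(u,g)\le0$ for all left candidates $u$ and all $g\in G$. Then every member of $G$ wins against every left candidate other than $p$.

If $p$ wins the cup, both conditions hold. Indeed, $z_0$ gets past its dummies and meets $p$, which gives (I). Next, $p$ would lose to $\lambda_0$, so $g_0$ must have eliminated $\lambda_0$, which gives (II).

Assume (I) and (II). Call a gate \emph{true} if its winner is in $Z$, and \emph{false} if its winner is a left candidate. By induction, every gate is true or false, as follows.
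\begin{enumerate}
\item In $\mathrm{In}(o)$, the candidate $z$ wins against $r_o$ and loses to $\ell_o$. So the gate is true exactly when $M(\ell_o,r_o)\le0$.
\item In $\mathrm{Not}(T)$, a true input eliminates $g$ and loses to $\lambda$, who eliminates $z$. A false input loses to $g$, who eliminates $\lambda$ and loses to $z$. So the gate negates its input.
\item $\mathrm{And}(T,T')$ is true exactly when both inputs are true.
\end{enumerate}
The candidate $p$ reaches the final, where it wins against a member of $Z$ and loses to a left candidate. Altogether, $p$ wins the cup if and only if (I) and (II) hold and $T_\varphi$ is true.

Suppose $p$ wins. Set a variable to true exactly when $\mathrm{In}(o)$ is true for one of its positive occurrences $o$. In that case, Lemma~\ref{lem:four} and \eqref{eq:layout} give $M(\ell_{o'},r_{o'})\le M(\ell_o,r_o)\le0$ for each of its negative occurrences $o'$, so $\mathrm{Not}(\mathrm{In}(o'))$ is false. Hence every occurrence whose tree is true is a true literal of this assignment, and $\varphi$ is satisfied.

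Conversely, take a satisfying assignment. Let one manipulator list $Z$, $G$, and $\Lambda$ outward, then the assignment order, then $p$, and then the dummies outward. This vote is single-peaked. The margin of a left candidate over a right one is $0$ if the manipulator prefers the right one, and $2$ otherwise. So (I) and (II) hold, and $\mathrm{In}(o)$ is true exactly when the variable of $o$ is true. Thus $p$ wins. \qed
\end{proof}

Ties are unavoidable in such a result. A complete single-peaked profile without ties has a Condorcet winner, who wins every cup.

\subsection{Top-Truncated Votes: Schulze's Rule}

With unrestricted complete votes, Schulze's rule can be manipulated in polynomial time by one voter \cite{px}, by an unweighted coalition \cite{gknw}, and by a weighted coalition \cite{mk}.

\begin{theorem}\label{thm:schulze}
For Schulze's rule in unweighted single-peaked electorates,
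\begin{enumerate}
\item manipulation by one voter with \textbf{complete votes} is in P.
\item manipulation by one voter with \textbf{top-truncated votes} is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
When the defeat graph is acyclic, the Schulze winners are exactly the undefeated candidates. So with complete votes it is optimal to rank $p$ first.

The second problem is in NP. Let $\varphi$ have $s\ge1$ clauses. Put $p=c_0$ between the two halves of the layout, and put further candidates $c_1,\dots,c_s,q$ at the right end. Let $(a_o,b_o)$ be $(r_o,\ell_o)$ for a positive occurrence $o$, and $(\ell_o,r_o)$ for a negative one. By Lemma~\ref{lem:margins}, choose unweighted non-manipulators with $D(c_s,p)=6$, with $D(c_s,q)=8$, and with
\[
D(a_o,b_o)=4,\qquad D(c_{t-1},a_o)=D(b_o,c_t)=D(q,b_o)=8
\]
for each occurrence $o$ in clause $t$. All other pairs are tied. Say that the manipulator \emph{supports} $o$ if its vote has $a_o\succ b_o$. The final margins of size at least $5$ are those of the arcs with $D\ge6$ and those of the arcs $(a_o,b_o)$ with $o$ supported.

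Given a satisfying assignment, vote $p$, then the assignment order, and then the remaining candidates outward. Each clause has a supported occurrence. So $p$ reaches every $c_t$ with strength at least $5$, and from these it reaches every $a_o$, then $q$, and then every $b_o$. No margin over $p$ exceeds $5$, so $p$ wins.

Conversely, if $p$ wins, then $S(p,c_s)\ge S(c_s,p)\ge5$. A simple path of strength at least $5$ from $p$ to $c_s$ avoids $q$, which can be entered only from $c_s$. It therefore uses a supported occurrence in every clause. By Lemma~\ref{lem:four} and \eqref{eq:layout}, no variable has both a positive and a negative supported occurrence. So $\varphi$ is satisfiable. \qed
\end{proof}

\section{Conclusion and Future Work}

The hardness that Menon and Larson found for particular rules holds across an axiomatic class. Every pairwise weak-Condorcet consistent rule that always elects someone moves from P to NP-hard, for weighted manipulation, weighted bribery, and unweighted control by adding voters, once single-peaked voters may truncate their ballots. For the cup rule and Schulze's rule, the restriction on the manipulator's own vote is what causes the hardness.

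Several questions remain open. Theorems~\ref{thm:manip} and~\ref{thm:bribery} realize one target on different axes, and we do not know whether they hold for rules that are not pairwise. They also leave out Condorcet consistent rules that are neither exclusive nor majoritarian, such as ranked pairs and Kemeny's rule, and seven candidates may be more than necessary. It would be good to remove the randomization from Theorem~\ref{thm:control}. Finally, all our results concern the worst case, and the general ones for manipulation and bribery rely on large weights. We leave open which rules resist unweighted manipulation and bribery on this domain.

\begin{thebibliography}{99}

\bibitem{btt89} Bartholdi, J., Tovey, C., Trick, M.: The computational difficulty of manipulating an election. Social Choice and Welfare 6, 227--241 (1989)

\bibitem{btt92} Bartholdi, J., Tovey, C., Trick, M.: How hard is it to control an election? Mathematical and Computer Modelling 16, 27--40 (1992)

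\bibitem{black} Black, D.: On the rationale of group decision-making. Journal of Political Economy 56, 23--34 (1948)

\bibitem{brandt} Brandt, F., Brill, M., Hemaspaandra, E., Hemaspaandra, L.: Bypassing combinatorial protections: Polynomial-time algorithms for single-peaked electorates. JAIR 53, 439--496 (2015)

\bibitem{cantala} Cantala, D.: Choosing the level of a public good when agents have an outside option. Social Choice and Welfare 22, 491--514 (2004)

\bibitem{csl} Conitzer, V., Sandholm, T., Lang, J.: When are elections with few candidates hard to manipulate? Journal of the ACM 54(3), Article 14 (2007)

\bibitem{fhh09} Faliszewski, P., Hemaspaandra, E., Hemaspaandra, L.: How hard is bribery in elections? JAIR 35, 485--532 (2009)

\bibitem{fhh15} Faliszewski, P., Hemaspaandra, E., Hemaspaandra, L.: Weighted electoral control. JAIR 52, 507--542 (2015)

\bibitem{fhhr} Faliszewski, P., Hemaspaandra, E., Hemaspaandra, L., Rothe, J.: The shield that never was: Societies with single-peaked preferences are more open to manipulation and control. Information and Computation 209, 89--107 (2011)

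\bibitem{fh15} Fitzsimmons, Z., Hemaspaandra, E.: Complexity of manipulative actions when voting with ties. arXiv:1506.04722 (2015)

\bibitem{fh16} Fitzsimmons, Z., Hemaspaandra, E.: Modeling single-peakedness for votes with ties. arXiv:1604.08191 (2016)

\bibitem{fl} Fitzsimmons, Z., Lackner, M.: Incomplete preferences in single-peaked electorates. arXiv:1907.00752 (2019)

\bibitem{gj} Garey, M., Johnson, D.: Computers and Intractability. W.\,H.\ Freeman (1979)

\bibitem{gknw} Gaspers, S., Kalinowski, T., Narodytska, N., Walsh, T.: Coalitional manipulation for Schulze's rule. In: AAMAS, pp.\ 431--438 (2013)

\bibitem{iil} Iglesias, J., Ince, N., Loh, P.-S.: Computing with voting trees. SIAM Journal on Discrete Mathematics 28 (2014)

\bibitem{mcgarvey} McGarvey, D.: A theorem on the construction of voting paradoxes. Econometrica 21, 608--610 (1953)

\bibitem{menon} Menon, V., Larson, K.: Reinstating combinatorial protections for manipulation and bribery in single-peaked and nearly single-peaked electorates. arXiv:1511.08141 (2015)

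\bibitem{mk} M\"uller, J., Kosub, S.: A note on the complexity of manipulating weighted Schulze voting. Information Processing Letters, Article 105989 (2020); arXiv:1808.09226

\bibitem{px} Parkes, D., Xia, L.: A complexity-of-strategic-behavior comparison between Schulze's rule and ranked pairs. In: AAAI, pp.\ 1429--1435 (2012)

\bibitem{schulze} Schulze, M.: A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. Social Choice and Welfare 36, 267--303 (2011)

\bibitem{walsh} Walsh, T.: Uncertainty in preference elicitation and aggregation. In: AAAI, pp.\ 3--8 (2007)

\end{thebibliography}

\end{document}
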